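# The Exact Breakdown Point of One-Bit Over-the-Air Learning Under Energy-Limited Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit over-the-air voting lets $K$ workers train a model at a communication cost that does not grow with $K$. Its known Byzantine guarantees require the attackers to transmit at the amplitude of an honest vote, which a receiver cannot enforce. We study omniscient attackers that send arbitrary waveforms, pool their energy, and spend it in whichever rounds they choose. We develop Rewinding Vote, in which honest workers vote both to take descent steps and to undo harmful ones. For smooth non-convex losses with bounded gradient variance, it reaches expected gradient norm $O(T^{-1/2}+(\bar AT)^{-1/4})$ after $T$ rounds with $\bar A$ samples per worker per round, at every positive signal-to-noise ratio. On static channels this holds for every Byzantine fraction below $6\sqrt2-8\approx0.485$. We prove that no protocol with binary phase signalling tolerates this fraction. Under Rayleigh fading the threshold is $\sqrt{2\pi}/(3+\sqrt{2\pi})\approx0.455$, and it is sharp as $K$ grows. Against the amplitude-limited attackers of earlier work, the same algorithm tolerates every fraction below $1/2$.

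## I. Introduction

In distributed learning, a server repeatedly collects gradient information from many workers, and the uplink is often the bottleneck. SignSGD with majority vote reduces each message to one bit per coordinate [2]. Over-the-air computation (AirComp) then adds the votes in the channel itself, so that all workers can transmit at once [3]. The server sees only a noisy sum. It therefore cannot inspect or discard the message of a Byzantine worker.

On reliable digital links, the robustness of voting is well understood. Bernstein et al. [2] treated non-colluding attackers, Sohn et al. [4] added redundant data allocation, and Mengoli et al. [5] considered omniscient attackers. Paz, Danjou and El Mhamdi [6] recently proved convergence against any Byzantine minority, with growing batches and no condition on the shape of the gradient noise. With full-precision messages, robust aggregation attains the rate $T^{-1/4}$ on homogeneous data [7], [8]. All these results use an honest majority in every round. Wang and Tan [10] allow a corruption budget spread over time, but only for convex losses.

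For AirComp, Fan et al. [9] proposed analog transmission at full power and analyzed attackers that negate their gradients under a per-round power limit. The closest work is the Hierarchical Vote of Yang, Wu, Jiang and Shi [1]. Its main theorem states an $O(T^{-1/2})$ rate under three restrictions. First, Byzantine votes arrive with the same amplitude as honest votes. Second, the gradient noise is symmetric and unimodal, and every coordinate of the gradient stays above the noise level throughout training. Third, no channel ever fades below a fixed threshold.

The first restriction is the hardest to remove. Suppose that a fraction $c$ of the workers is Byzantine and that only their total energy is limited. On a static channel they can erase a fraction $(c/(1-c))^2$ of all rounds, or take complete control of a smaller fraction. Harmful steps are then unavoidable, and one step up a steep slope can outweigh many steps down a gentle one. Interactive coding repairs such damage by rewinding [12], [13], but it relies on a sender who knows whether the transcript is correct. Here each honest worker has its own noisy gradient. The attackers can insert a borderline step that splits the honest workers, whose signals then cancel each other.

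### A. Contributions

We remove all three restrictions and determine how much corruption can be tolerated.

1. We design Rewinding Vote. Each worker keeps a ledger of the harm done by past steps and forgives this harm at a fixed rate. Forgiveness contracts the distance between two ledgers in proportion to the probability that their owners disagree. No attack can therefore keep the honest workers split.
2. We prove convergence with no error floor against attackers limited only in total energy (Theorem 1). The theorem also covers the attackers of [1] for every $c<1/2$.
3. We prove matching impossibility results (Theorem 2). On static channels the breakdown point is exactly $6\sqrt2-8$ with two phases and exactly $1/2$ with three.

To our knowledge, the ledger, the convergence guarantee under a total energy budget, and the resulting thresholds are new. Rewinding comes from [12], [13], and our converse adapts Berlekamp's three-message attack [11]. We also use full-power transmission [9], multiplicative weights [14], randomized acceptance in the spirit of Forney [15], decoding by norm minimization [16], and shared random rounding [17]. The contraction proof follows an argument of Crandall and Tartar [18].

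### B. Organization and Notations

Section II describes the model and the algorithm. Section III states the guarantees, Section IV evaluates the thresholds, and Section V concludes. Proofs are in the appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. The $j$-th entry of $x$ is $x(j)$.

## II. System Model

We first specify the channel and the attackers, and then the two layers of the scheme.

### A. One-Bit Distributed Learning Protocol

A server and $K$ workers minimize a differentiable loss $F:\mathbb R^d\to\mathbb R$, starting from $\omega^{(0)}$. Data are allocated as in [1]. Worker $k$ holds a set $\mathcal S_k$ of sub-datasets, where $|\mathcal S_k|-1\sim\mathrm{Binomial}(K-1,p)$. In each round it computes one mini-batch gradient of size $A$ from each of them. We put $\bar A=A\max\{1,Kp\}$. The server learns about $F$ only through the uplink.

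In round $t\in[T]$, the server broadcasts over a noiseless downlink and then receives

$$y^{(t)}=\sum_{k=1}^K h_k^{(t)}x_k^{(t)}+z^{(t)}\in\mathbb C^d,\qquad z^{(t)}\sim\mathcal{CN}(0,N_0I_d).$$

Fading and noise are drawn independently in each round. The coefficients $h_k^{(t)}$ are i.i.d., with $\mathbb E|h|^2=1$ and $\mathbb E|h|^4\le2$, and each worker knows its own. Let $\mu=\mathbb E|h|$. Hölder's inequality gives $\mu^2\ge1/2$. Static channels have $|h|=\mu=1$, and Rayleigh fading has $\mu=\sqrt\pi/2$.

Let $P_0$ be the energy of a worker per round, $P=P_0/d$, and $\mathrm{SNR}=P/N_0$. An honest worker sends a unit-modulus symbol $m$ as $\sqrt P\,e^{-\mathrm i\arg h_k^{(t)}}m$. In *binary mode*, our main case, $m\in\{-1,1\}$. In *ternary mode*, $m$ is one of three phases announced by the server.

### B. Byzantine Attack and Byzantine Tolerance

An unknown set $\mathcal B$ of $B=cK$ workers, fixed before training, is Byzantine. The other workers form the set $\mathcal H$. The attackers collude and know $F$. They see everything generated so far, including the current fading and the current honest signals, but they do not see future randomness.

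**Definition 1.** An attack is *peak-limited* if $|x_k^{(t)}(j)|^2\le P$ for all $k\in\mathcal B$, $t$ and $j$. It is *energy-limited* if

$$\sum_{k\in\mathcal B}\sum_{t=1}^T\|x_k^{(t)}\|^2\le BTP_0 .$$

A corruption level $c$ is *tolerable* if some protocol drives $\mathbb E\|\nabla F(\hat\omega)\|_1$ to zero as $T\to\infty$, uniformly over the attacks and over the losses of Section III-A. Here $\hat\omega$ is the output of the server. The supremum of the tolerable levels is the *breakdown point*.

The attacks analyzed in [1] are peak-limited. Every attack that obeys the power constraint $\|x_k^{(t)}\|^2\le P_0$ of [1] is energy-limited.

Hierarchical Vote already fails under that per-round constraint. Its honest votes arrive with a common amplitude $\rho\le\sqrt P\min_k|h_k|$. Attackers that spend $P_0$ on a single coordinate reach amplitude at least $B\sqrt d\,\rho$ there. If $B\sqrt d>K-B$, they dictate the sign of the noiseless sum in that coordinate in every round.

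### C. Byzantine-Tolerant Scheme via Rewinding Vote

The scheme runs in rescaled coordinates. It has parameters $\delta,\eta,\epsilon,\kappa,\ell,r,S,n_0$ and public matrices $W_1,\dots,W_d\in\mathbb R^{\kappa\times d}$. All of these are fixed in Section III-A.

*Stages.* A *slot* consists of $r$ rounds, and a *stage* consists of $\ell$ slots. The stages are numbered $0,\dots,S$, and stage $0$ is used only for sampling. The model is constant during stage $s$, and its true gradient is $g_s$. In stage $s\ge1$, worker $k$ uses the average $\hat g_{k,s}$ of all the gradients that it computed during stage $s-1$.

*Stack.* The server keeps a stack $(v_1,\dots,v_n)$ of vectors in the unit ball, initially empty. The stack defines the path

$$\bar\omega_i=\omega^{(0)}-\eta\sum_{l\le i}v_l,\qquad 0\le i\le n,$$

and the current model is $\bar\omega_n$. After each stage $s\ge1$, the server pushes a vector, pops the top vector, or stays. Popping an empty stack has no effect.

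*Ledger.* Worker $k$ keeps a vector $u_k\in\mathbb R_+^n$ with one debt for each stack entry. Define

$$D(g,v)=\Big(\tfrac12\|g\|-\epsilon-\langle g,v\rangle\Big)_+,\qquad \theta(u)=\min\{1,\|u\|_1/\epsilon\},$$

$$(\Gamma u)(i)=\Big(u(i)-\big(\epsilon-\textstyle\sum_{l<i}u(l)\big)_+\Big)_+ .$$

The map $\Gamma$ forgives up to $\epsilon$ of debt, oldest first, so that

$$\|\Gamma u\|_1=\|u\|_1-\epsilon\,\theta(u). \tag{1}$$

At the end of stage $s$, the worker first replaces $u_k$ by $\Gamma u_k$. It then deletes the last entry if the server popped, or appends $D(\hat g_{k,s},v)$ if the server pushed $v$.

*Ballots.* At the start of stage $s$, the server broadcasts a uniform $U_s\in[0,1)$ and a uniformly shifted copy of the grid $(\delta^2/\sqrt\kappa)\mathbb Z^\kappa$. Let $R_j(v)$ be obtained by projecting $W_jv$ onto the ball of radius $2$ and rounding to the nearest grid point. The rounding error is at most $\delta^2$. Let $\psi(g)=g/\max\{\|g\|,\epsilon\}$, which is the projection of $g/\epsilon$ onto the unit ball. Worker $k$ forms $d$ ballots:

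$$a_{k,j}=\begin{cases}\bot,&U_s<\theta(u_k),\\ R_j(\psi(\hat g_{k,s})),&\text{otherwise},\end{cases}\qquad j\in[d]. \tag{2}$$

In the first case we say that the worker *objects*. All ballots lie in the set $\Sigma$ consisting of $\bot$ and the grid points in $[-3,3]^\kappa$. Its size is at most $Q=(8\sqrt\kappa/\delta^2)^\kappa$.

### D. Model Aggregation via Over-the-Air Computation

During a stage, coordinate $j$ of the channel carries an election among the ballots $a_{k,j}$. The server keeps a score $G_j(a)$ for each $a\in\Sigma$, starting from zero.

*Questions.* Before each slot, the server forms a probability distribution on the unordered pairs $\{a,a'\}$ of distinct ballots, with weights proportional to $\exp\big(\frac\delta{16}(G_j(a)+G_j(a'))\big)$. Let $q_a$ be half the probability that the pair contains $a$. Then $\sum_aq_a=1$ and $q_a\le1/2$.

Using a fixed order, split $\Sigma$ into three groups: the longest prefix of mass at most $1/2$, the next element, and the rest. Each group has mass at most $1/2$. The server announces a map $m_j$ from $\Sigma$ to the unit circle, constant on each group.

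- In binary mode, a heaviest group gets $+1$ and the others get $-1$. Its mass lies in $[1/3,1/2]$, so $|\sum_aq_am_j(a)|\le1/3$.
- In ternary mode, the three masses are the sides of a possibly degenerate triangle. The phases are chosen so that $\sum_aq_am_j(a)=0$.

*Scores.* Worker $k$ sends $m_j(a_{k,j})$ in coordinate $j$ in every round of the slot. The server computes

$$\tilde y(j)=\frac1{rK\mu\sqrt P}\sum_{t\in\text{slot}}y^{(t)}(j)$$

and projects it onto the unit disc to obtain $\hat y(j)$. It adds $\varphi\big(\mathrm{Re}(\hat y(j)\overline{m_j(a)})\big)$ to each score $G_j(a)$, where

$$\varphi(x)=x-|x|/3\ \text{ in binary mode},\qquad \varphi(x)=x\ \text{ in ternary mode}.$$

*Decision.* After $\ell$ slots, let $\hat a_j$ maximize $G_j$, and let $w_j=G_j(\hat a_j)_+/\ell\in[0,1]$. Put $J_\bot=\{j:\hat a_j=\bot\}$. The server solves the convex program

$$v\in\arg\min_{\|v'\|\le1}\sum_{j\notin J_\bot}w_j\|W_jv'-\hat a_j\|$$

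and sets $J_v=\{j\notin J_\bot:\|W_jv-\hat a_j\|\le1/8\}$. For $J\subseteq[d]$, define the margin

$$M(J)=\frac1d\Big(\sum_{j\in J}w_j-\sum_{j\notin J}w_j\Big).$$

The sets $J_\bot$ and $J_v$ are disjoint, so at most one of them has a positive margin.

> **Algorithm 1: Rewinding Vote**
>
> 1. In stage $0$, the workers sample gradients at $\omega^{(0)}$.
> 2. For $s=1,\dots,S$:
>    - The workers form the ballots (2) and sample gradients at the current model.
>    - The $d$ elections run in parallel for $\ell$ slots.
>    - The server pops with probability $M(J_\bot)_+$, pushes $v$ with probability $M(J_v)_+$, and otherwise stays.
>    - The server broadcasts its move, and the workers update their ledgers.
> 3. Draw $i$ uniformly from $\{0,\dots,n_0-1\}$ and output $\hat\omega=\bar\omega_{\min\{i,n\}}$.

## III. Performance Analysis

We bound the local and global voting errors, derive the convergence rate, and then show that the tolerated corruption level cannot be raised.

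### A. Assumptions and Preliminaries

We use the first three assumptions of [1] and drop its assumption of symmetric unimodal noise.

**Assumption 1 (Smoothness).** There are $L_j>0$ such that, for all $\omega,\omega'$,

$$|F(\omega')-F(\omega)-\langle\nabla F(\omega),\omega'-\omega\rangle|\le\tfrac12\sum_jL_j(\omega'(j)-\omega(j))^2.$$

**Assumption 2 (Lower Bound).** $F(\omega^{(0)})-\inf F\le\Delta$ for a known $\Delta>0$.

**Assumption 3 (Unbiasedness and Variance Bound).** Given the past, the honest mini-batch gradients of a round are independent and unbiased. Their variance in coordinate $j$ is at most $\sigma_j^2/A$.

*Rescaling.* Put $\lambda_j=L_j+\|L\|_1\sigma_j/\|\sigma\|_1$, omitting the second term if $\sigma=0$. The algorithm works in the coordinates $\sqrt{\lambda_j}\,\omega(j)$. In these coordinates Assumption 1 holds with every $L_j=1$. Hence $\nabla F$ is $1$-Lipschitz, by co-coercivity [20, Thm. 2.1.5] applied to the convex function $F+\frac12\|\cdot\|^2$. The total variance of a mini-batch gradient becomes at most

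$$\sum_j\frac{\sigma_j^2}{A\lambda_j}\le\frac{\|\sigma\|_1^2}{A\|L\|_1}.$$

By Cauchy–Schwarz,

$$\|\nabla F\|_1\ \text{(original coordinates)}\ \le\ \sqrt{2\|L\|_1}\;\|\nabla F\|\ \text{(rescaled coordinates)}. \tag{3}$$

Section III-B and Appendices B–E use the rescaled coordinates. The theorems are stated in the original ones.

*Parameters.* Given a margin $\gamma\in(0,1]$, set

$$\delta=\frac\gamma{120},\qquad \kappa=\Big\lceil\frac{64}{\delta^2}\ln\frac9\delta\Big\rceil,\qquad \ell=\Big\lceil\frac{64\ln Q}{\delta^2}\Big\rceil,\qquad \chi=1+\frac2{K^2\,\mathrm{SNR}},$$

$$\nu^2=\frac{\|\sigma\|_1^2}{\|L\|_1}\cdot\frac1K\sum_{k=1}^K\frac1{A|\mathcal S_k|},\qquad r=\Big\lceil\max\Big\{\frac\chi{\delta^2},\ \nu\sqrt{\frac T\Delta}\Big\}\Big\rceil,\qquad S=\Big\lfloor\frac T{\ell r}\Big\rfloor-1 .$$

If $S<2/\delta$, the algorithm simply outputs $\omega^{(0)}$. Otherwise $T\le(1+\delta)S\ell r$, and we set

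$$\eta=\sqrt{\Delta/S},\qquad \epsilon=9\kappa\eta/\delta^3,\qquad n_0=\lceil\gamma S/6\rceil .$$

The matrices $W_j$ come from a standard Dvoretzky-type argument [19].

**Lemma 1.** There are $W_1,\dots,W_d\in\mathbb R^{\kappa\times d}$ such that

$$\frac1d\sum_{j=1}^d\big|\,\|W_jx\|-\|x\|\,\big|\le\delta\|x\|\quad\text{for all }x\in\mathbb R^d. \tag{4}$$

*Proof.* See Appendix A.

### B. AirComp-Enabled Byzantine-Tolerant Error Bounds

For the analysis, introduce a fictitious worker $\star$. It keeps a ledger and forms ballots using the exact gradients $g_s$, but it never transmits. Let $\mathcal F_s$ be the history before the public coins of stage $s$ are drawn. Define

$$N_s=\frac{|\{(k,j)\in\mathcal H\times[d]:a_{k,j}\ne a_{\star,j}\}|}{Kd},\qquad \xi_s=\frac1K\sum_{k\in\mathcal H}\|\hat g_{k,s}-g_{s-1}\| .$$

We first bound the local error, which is the disagreement between the honest workers and $\star$.

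**Proposition 1.** Under any attack, on every sample path,

$$\sum_{s=1}^S\mathbb E[N_s\mid\mathcal F_s]\le\frac\delta3\sum_{s=1}^S\Big(1+\frac{\xi_s}\eta\Big).$$

*Proof.* See Appendix B.

This bound holds even if the attackers choose every move of the server. Each estimation error causes a limited amount of disagreement, however long the disputed step remains on the stack.

We turn to the global decision. Call a move *correct* in two cases: $\star$ objects and the server pops, or $\star$ does not object and the server pushes a vector $v$ with $\|v-\psi(g_s)\|\le1/2$. Let $X_s=1$ for a correct move, $X_s=0$ if the server stays, and $X_s=-1$ otherwise. Let $\mathcal G_s$ be the history just before the server draws its move.

**Proposition 2.** Whatever signals are received in stage $s$, its final scores satisfy

$$\mathbb E[X_s\mid\mathcal G_s]\ge\frac1{d\ell}\sum_{j=1}^dG_j(a_{\star,j})-7\delta .$$

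*Proof.* See Appendix C.

The bound is linear in the scores, including negative scores. It can therefore be summed over stages, no matter when the attackers spend their energy. The next result shows that a net surplus of correct moves is enough.

**Proposition 3.** If $\sum_{s=1}^SX_s\ge n_0$, then the final stack has height at least $n_0$, and

$$\frac1{n_0}\sum_{i=0}^{n_0-1}\|\nabla F(\bar\omega_i)\|\le\frac{27\epsilon}\gamma .$$

*Proof.* See Appendix D.

### C. Convergence Analysis on Non-Convex Settings

Define the strength $b$ of the attack and a constant $\beta$ by

$$b=\begin{cases}c,&\text{peak-limited attacks},\\ c/\mu,&\text{energy-limited attacks},\end{cases}\qquad \beta=\begin{cases}\sqrt8/3,&\text{binary mode, energy-limited attacks},\\ 1,&\text{all other cases}.\end{cases}$$

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that

$$\beta(1-c)-b\ge\gamma>0. \tag{5}$$

Then, for all $K$, $d$, $T$ and $\mathrm{SNR}>0$, and for every attack in the given class, Algorithm 1 satisfies

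$$\mathbb E\|\nabla F(\hat\omega)\|_1\le\frac{C}{\gamma^{10}}\left[\sqrt{\frac{\|L\|_1\Delta}{T}\Big(1+\frac1{K^2\,\mathrm{SNR}}\Big)}+\Big(\frac{\|L\|_1\Delta\,\|\sigma\|_1^2}{\bar A\,T}\Big)^{1/4}\right], \tag{6}$$

where $C$ is an absolute constant.

*Proof.* See Appendix E.

Condition (5) involves neither the trajectory nor the realized channels. For fixed $\gamma$, the bound has no logarithmic factors and no explicit dependence on $d$. Its exponents $1/2$ and $1/4$ are those of the Euclidean lower bounds for optimization without attackers [21], [22].

*Remark 1 (Comparison with [1, Thm. 3]).* The corruption condition of [1] is certified through its Theorem 1, which needs $|g(j)|>2\sigma_j/\sqrt{AKp}$ for all coordinates and rounds. This is compatible with an $O(T^{-1/2})$ conclusion only if $\|\sigma\|_1/\sqrt{AKp}=O(T^{-1/2})$. In that regime (6) is also $O(T^{-1/2})$, and outside it (6) still tends to zero. We compare with that theorem as stated and do not rely on it. Its supporting argument [1, App. C] uses $(1-c)(1-q)$ in a Cantelli denominator where $(1-c)(1-q)-1/2$ is required.

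For the converse, we allow any protocol whose honest signals satisfy $|x_k^{(t)}(j)|^2\le P$. The workers may even know $F$ exactly. Call the protocol *binary* if every honest $h_k^{(t)}x_k^{(t)}(j)$ is real. This includes binary mode and Hierarchical Vote, as well as intermediate amplitudes and silence. Take $\beta=\sqrt8/3$ for binary protocols under energy-limited attacks, and $\beta=1$ otherwise.

**Theorem 2.** Let $dT$ be divisible by $3$, and suppose that one of the following holds.

1. The attacks are peak-limited and $c\ge1/2$.
2. The attacks are energy-limited, the channels are static, and $b\ge\beta(1-c)$.
3. The attacks are energy-limited, the fading is Rayleigh, $b>\beta(1-c)$, and $K$ exceeds a constant that depends only on $c$.

Then for every protocol there are an attack and a quadratic loss, with $L_j=1$, $\sigma=0$ and $\Delta=1/2$, such that $\mathbb E\|\nabla F(\hat\omega)\|_1\ge1/4$.

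*Proof.* See Appendix F.

The same analysis also covers a corruption level that varies arbitrarily over time.

**Corollary 1.** Consider binary mode on static channels. Suppose that all workers follow the protocol, but an omniscient attacker may overwrite any $\bar cKdT$ of the transmitted signs. If $\bar c<1/3$, then (6) holds with $\gamma=1-3\bar c$. If $\bar c\ge1/3$ and $3$ divides $dT$, the conclusion of Theorem 2 holds for every protocol that sends signs.

*Proof.* See Appendix G.

### D. Analysis of Communication and Computation Efficiency

Per round, binary mode uses the same uplink resources as [1]: $d$ channel uses in total, with one sign per worker in each. It also computes the same number of gradients. The server sends feedback once per slot. Each question asks whether a ballot lies in an interval of $\Sigma$, and takes $O(\log Q)$ bits to describe.

The additional costs are memory and decoding. Each worker stores at most $S$ debts and spends $O(\kappa d^2)$ operations per stage on projections. The server stores at most $S$ vectors and solves one convex program per stage. It also handles $O(dQ^2)$ weights per slot, where $Q$ depends only on $\gamma$ but is exponential in a power of $1/\gamma$. Tuning requires the vectors $L$ and $\sigma$. The scheme establishes what is achievable, and its constants are too large for direct deployment.

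## IV. Numerical Comparison

Table I lists the solutions of $b=\beta(1-c)$. Its entries follow from Theorems 1 and 2; we report no training experiments.

**Table I. Breakdown points.**

| Honest signalling | Peak-limited, any fading | Energy-limited, static | Energy-limited, Rayleigh (sharp as $K\to\infty$) |
|---|---|---|---|
| Binary | $1/2$ | $6\sqrt2-8\approx0.485$ | $\frac{\sqrt{2\pi}}{3+\sqrt{2\pi}}\approx0.455$ |
| Ternary or richer | $1/2$ | $1/2$ | $\frac{\sqrt\pi}{2+\sqrt\pi}\approx0.470$ |

The simulations of [1] use $K=50$, $c=0.4$, Rayleigh fading and an SNR of $10$ dB. In this setting (5) holds with $\gamma=0.11$ in binary mode against energy-limited attacks.

By contrast, logistic regression on MNIST has $\sqrt d>88$, so the attack of Section II-B on Hierarchical Vote needs only one Byzantine worker. Moreover, the channel condition of [1, Thm. 3] requires $|h_k^{(t)}|^2\ge2/(K^2\mathrm{SNR})$ for all $k$ and $t$. In this setting that event has probability $e^{-T/250}$.

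## V. Conclusions

One-bit over-the-air learning can converge against attackers that control many rounds completely, provided that honest workers can agree on which steps to undo. A contractive ledger produces this agreement, and the resulting scheme attains the exact breakdown point under a total energy budget. Three questions remain open here: the best dependence on $\gamma$, a further speedup in $K$ when $c$ is small, and the exact threshold under Rayleigh fading for small $K$.

## Appendix A: Proof of Lemma 1

Take i.i.d. $\mathcal N(0,1/\kappa)$ entries. For a unit vector $x$, let $Z_x$ be the left side of (4). Since $|a-1|\le|a^2-1|$ for $a\ge0$, we have $\mathbb EZ_x\le\sqrt{2/\kappa}\le\delta/4$.

As a function of the standardized entries, $Z_x$ is $(\kappa d)^{-1/2}$-Lipschitz. Gaussian concentration gives

$$\Pr(Z_x>\delta/2)\le e^{-\kappa d\delta^2/32}\le(9/\delta)^{-2d}.$$

The unit sphere has a $\delta/4$-net of size at most $(9/\delta)^d$. With positive probability, $Z_x\le\delta/2$ on the whole net. In that case $Z^*=\max_{\|x\|=1}Z_x$ satisfies $Z^*\le\delta/2+(\delta/4)(1+Z^*)$, which gives $Z^*\le\delta$. ∎

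## Appendix B: Proof of Proposition 1

We first show that, for all $u,u'\in\mathbb R_+^n$,

$$\|\Gamma u-\Gamma u'\|_1\le\|u-u'\|_1-\epsilon\,|\theta(u)-\theta(u')|. \tag{7}$$

Let $u^+$ and $u^-$ be the entrywise maximum and minimum of $u$ and $u'$. Each entry of $\Gamma u$ is nondecreasing in every entry of $u$. Hence both $\Gamma u$ and $\Gamma u'$ lie between $\Gamma u^-$ and $\Gamma u^+$. By (1),

$$\|\Gamma u-\Gamma u'\|_1\le\|\Gamma u^+\|_1-\|\Gamma u^-\|_1=\|u-u'\|_1-\epsilon\big(\theta(u^+)-\theta(u^-)\big).$$

Since $\theta$ is monotone, (7) follows.

Let $e_{k,s}=\|\hat g_{k,s}-g_s\|$, and let $u_{k,s}$ be the ledger at the start of stage $s$. A pop does not increase $\|u_k-u_\star\|_1$. A push increases it by at most $\frac32e_{k,s}$, because $D(\cdot,v)$ is $\frac32$-Lipschitz. Both ledgers start empty, so summing (7) gives

$$\sum_s|\theta(u_{k,s})-\theta(u_{\star,s})|\le\frac3{2\epsilon}\sum_se_{k,s}.$$

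The $s$-th term on the left is the conditional probability that exactly one of $k$ and $\star$ objects.

Their ballots can otherwise differ only through rounding. A uniformly shifted grid separates two real numbers with probability at most their distance divided by the spacing. A union bound over the $\kappa$ coordinates, together with the non-expansiveness of projections, gives

$$\Pr\big(R_j(v)\ne R_j(v')\big)\le\frac\kappa{\delta^2}\|W_j(v-v')\| .$$

By (4), the average over $j$ is at most $2\kappa\|v-v'\|/\delta^2$. The map $\psi$ is $1/\epsilon$-Lipschitz, and $\hat g_{k,s}$ and $g_s$ are $\mathcal F_s$-measurable. Therefore

$$\sum_s\mathbb E[N_s\mid\mathcal F_s]\le\frac1\epsilon\Big(\frac32+\frac{2\kappa}{\delta^2}\Big)\sum_s\frac1K\sum_{k\in\mathcal H}e_{k,s}\le\frac{3\kappa}{\delta^2\epsilon}\sum_s(\eta+\xi_s).$$

The last step uses $\|g_s-g_{s-1}\|\le\eta$. Substituting $\epsilon=9\kappa\eta/\delta^3$ completes the proof. ∎

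## Appendix C: Proof of Proposition 2

*Step 1: one election.* Fix $j$, and let $f_a$ be the increment of $G_j(a)$ in a slot. In binary mode,

$$\sum_aq_af_a=\mathrm{Re}(\hat y(j))\sum_aq_am_j(a)-\tfrac13|\mathrm{Re}(\hat y(j))|\le0 .$$

In ternary mode this sum is zero. In both modes $|f_a+f_{a'}|\le8/3$.

Put $\lambda=\delta/16$ and $Z=\sum_{\{a,a'\}}e^{\lambda(G_j(a)+G_j(a'))}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, a slot multiplies $Z$ by at most

$$1+2\lambda\sum_aq_af_a+8\lambda^2\le e^{8\lambda^2}.$$

Initially $Z\le Q^2$. After $\ell$ slots, all distinct $a,a'$ therefore satisfy

$$G_j(a)+G_j(a')\le\frac{2\ln Q}\lambda+8\lambda\ell\le\delta\ell .$$

It follows that $G_j(a)/\ell\le\delta-w_j$ for every $a\ne\hat a_j$. This also holds when $w_j=0$, because all scores are then nonpositive. Moreover $G_j(\hat a_j)/\ell\le w_j$. With $J_\star=\{j:\hat a_j=a_{\star,j}\}$, we obtain

$$\frac1{d\ell}\sum_jG_j(a_{\star,j})\le M(J_\star)+\delta .$$

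It remains to prove $\mathbb E[X_s\mid\mathcal G_s]\ge M(J_\star)-6\delta$. We use two consequences of $0\le w_j\le1$:

$$M(J)+M(J')\le\frac{2|J\cap J'|}d,\qquad M(J)-M(J')\le\frac{2|J\setminus J'|}d. \tag{8}$$

*Step 2: $\star$ objects.* Here $J_\star=J_\bot$, and (8) gives $M(J_v)\le-M(J_\bot)$. Thus

$$\mathbb E[X_s\mid\mathcal G_s]=M(J_\bot)_+-M(J_v)_+\ge M(J_\star).$$

*Step 3: $\star$ does not object.* Put $v^\star=\psi(g_s)$, $x=v-v^\star$, and $I=\{j\in J_\star:\|W_jv^\star\|\le2\}$. By (4), $|J_\star\setminus I|\le\delta d$, so $M(I)\ge M(J_\star)-2\delta$. For $j\in I$ we have $\|\hat a_j-W_jv^\star\|\le\delta^2$.

Since $I\cap J_\bot=\emptyset$, we have $M(J_\bot)\le-M(I)$. If $\|x\|>1/2$, each $j\in I\cap J_v$ satisfies $\|W_jx\|\le1/8+\delta^2<\|x\|/2$. By (4) there are at most $2\delta d$ such indices, so $M(J_v)\le4\delta-M(I)$. At most one of the two margins is positive. Hence in every case

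$$\Pr(X_s=-1\mid\mathcal G_s)\le(4\delta-M(I))_+ .$$

If $M(I)<4\delta$, this already gives $\mathbb E[X_s\mid\mathcal G_s]\ge M(I)-4\delta\ge M(J_\star)-6\delta$.

Now let $M(I)\ge4\delta$, so that $X_s=-1$ has probability zero. Compare the objective values of $v$ and $v^\star$ in the convex program. The triangle inequality and (4) give

$$0\ge\frac1d\sum_{j\in I}w_j\big(\|W_jx\|-2\delta^2\big)-\frac1d\sum_{j\notin I}w_j\|W_jx\|\ge(M(I)-\delta)\|x\|-2\delta^2 .$$

Hence $\|x\|\le\delta$, and pushing $v$ is correct. Each $j\in I\setminus J_v$ satisfies $\|W_jx\|>1/8-\delta^2\ge2\|x\|$. By (4) there are at most $\delta d$ such indices. Therefore

$$\mathbb E[X_s\mid\mathcal G_s]\ge M(J_v)\ge M(I)-2\delta\ge M(J_\star)-4\delta. \qquad∎$$

## Appendix D: Proof of Proposition 3

Let $n^\star\le n$ be the number of leading zeros of the ledger $u_\star$. Define $\Phi=2n^\star-n$, which starts at zero. We claim that $\Phi$ increases by at least $X_s$ in stage $s$.

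Forgiveness never lowers $\Phi$, and a push or a pop lowers it by at most $1$. It remains to check the two kinds of correct move.

- If $\star$ objects, then $u_\star\ne0$, so $n^\star\le n-1$ at the start of the stage. After forgiveness and a pop, $n^\star$ is no smaller than it was and $n$ has dropped by one.
- If $\star$ does not object, then $\|u_\star\|_1<\epsilon$, so forgiveness clears the ledger. A correct push satisfies
$$\langle g_s,v\rangle\ge\langle g_s,\psi(g_s)\rangle-\tfrac12\|g_s\|\ge\tfrac12\|g_s\|-\epsilon .$$
It creates no debt, so the new value of $\Phi$ is $n+1$. The old value was at most $n$.

This proves the claim. At the end, $n\ge n^\star\ge\Phi\ge n_0$.

Consider the first $n_0$ entries of the final stack. Entry $v_i$ was pushed when the model was $\bar\omega_{i-1}$, since the entries below it have not changed since then. Its debt has been fully forgiven, and at most $\epsilon S$ was forgiven in total. Hence

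$$\sum_{i=1}^{n_0}\Big(\tfrac12\|\nabla F(\bar\omega_{i-1})\|-\epsilon-\langle\nabla F(\bar\omega_{i-1}),v_i\rangle\Big)\le\epsilon S .$$

Smoothness along the path gives

$$\eta\sum_{i=1}^{n_0}\langle\nabla F(\bar\omega_{i-1}),v_i\rangle\le\Delta+\frac{n_0\eta^2}2 .$$

Using $\Delta=\eta^2S$, $S/n_0\le6/\gamma$ and $\eta\le\epsilon$, we conclude that

$$\frac1{n_0}\sum_{i=0}^{n_0-1}\|\nabla F(\bar\omega_i)\|\le2\epsilon+\eta+\frac{12(\epsilon+\eta)}\gamma\le\frac{27\epsilon}\gamma. \qquad∎$$

## Appendix E: Proof of Theorem 1

Condition on the data allocation and on $\mathcal B$, and assume first that $S\ge2/\delta$. Put $\alpha=1-c$, and note that $b\le\alpha\le1$. We write $\operatorname{avg}$ for the average over stages $1,\dots,S$, their slots, and the coordinates.

*Step 1: the interference.* In a given slot, let $\bar h_k=\frac1{r\mu}\sum_t|h_k^{(t)}|$. It has mean $1$ and variance at most $1/r\le\delta^2$. The receiver noise contributes a term $\tilde z(j)$ to $\tilde y(j)$, with

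$$\mathbb E|\tilde z(j)|^2\le\frac2{rK^2\,\mathrm{SNR}}\le\delta^2 .$$

The attackers contribute a term of modulus at most $b\Lambda\zeta(j)$, where $\Lambda$ and $\zeta$ are defined as follows. For peak-limited attacks, take $\Lambda=\frac1B\sum_{k\in\mathcal B}\bar h_k$ and $\zeta(j)=1$. For energy-limited attacks, the bound follows from Cauchy–Schwarz with

$$\Lambda^2=\frac1{rB}\sum_{t\in\text{slot}}\sum_{k\in\mathcal B}|h_k^{(t)}|^2,\qquad \zeta(j)^2=\frac1{rBP}\sum_{t\in\text{slot}}\sum_{k\in\mathcal B}|x_k^{(t)}(j)|^2 .$$

If $B=0$, take $\Lambda=\zeta=1$.

In all cases $\Lambda$ depends only on the fading in the slot, $\mathbb E\Lambda^4\le8$, and $\mathbb E(\Lambda-1)^2\le\delta^2$. For the last bound in the energy-limited case, use $|\Lambda-1|\le|\Lambda^2-1|$. On every sample path,

$$\operatorname{avg}\zeta^2\le\frac T{S\ell r}\le1+\delta. \tag{9}$$

Let $m^\star=m_j(a_{\star,j})$. Since $b\Lambda\zeta\le b\zeta+(\Lambda-1)^2/(2\delta)+\delta\zeta^2/2$, we have $|\tilde y(j)-\alpha m^\star|\le b\zeta(j)+E(j)$, where

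$$E(j)=\frac2K\big|\{k\in\mathcal H:a_{k,j}\ne a_{\star,j}\}\big|+\frac\delta2\zeta(j)^2+\Big[\frac1K\sum_{k\in\mathcal H}|\bar h_k-1|+|\tilde z(j)|+\frac{(\Lambda-1)^2}{2\delta}\Big].$$

Projection onto the unit disc does not increase the distance to $\alpha m^\star$. The function $\varphi$ is increasing and $\frac43$-Lipschitz. So the score of $a_{\star,j}$ gains at least

$$\varphi(\alpha-b\zeta(j))-\tfrac43E(j) \tag{10}$$

in this slot.

*Step 2: the main term.* We claim that

$$\operatorname{avg}\varphi(\alpha-b\zeta)\ge\gamma/3-\delta. \tag{11}$$

In ternary mode, (9) shows that the left side is at least $\alpha-b(1+\delta)\ge\gamma-\delta$. In binary mode with a peak-limited attack, it equals $\frac23(\alpha-b)\ge\frac23\gamma$.

In binary mode with an energy-limited attack, we use the identity

$$2\alpha\,\varphi(x)+(\alpha-x)^2=\big(|x|-\tfrac\alpha3\big)^2+\tfrac89\alpha^2 .$$

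Taking $x=\alpha-b\zeta$ and applying (9) and (5) gives

$$\operatorname{avg}\varphi(\alpha-b\zeta)\ge\frac{\beta^2\alpha^2-b^2(1+\delta)}{2\alpha}\ge\frac\beta2(\beta\alpha-b)-\delta\ge\frac\gamma3-\delta .$$

*Step 3: a good event.* Let $Y_s$ be the average over stage $s$ of the bracket in $E(j)$. These variables depend only on fading and receiver noise. They are i.i.d., with mean at most $5\delta/2$ and variance $O(\delta^{-2})$. By Assumption 3 and the choice of $r$,

$$\mathbb E[\xi_s^2\mid\mathcal F_{s-1}]\le\frac{\nu^2}{\ell r}\le\frac{r\Delta}{\ell T}\le\eta^2 .$$

Let $\mathcal E$ be the event that the following four inequalities hold:

$$\operatorname{avg}\xi_s\le2\eta,\qquad \operatorname{avg}Y_s\le3\delta,$$

$$\operatorname{avg}\big(N_s-\mathbb E[N_s\mid\mathcal F_s]\big)\le\delta,\qquad \operatorname{avg}\big(\mathbb E[X_s\mid\mathcal G_s]-X_s\big)\le\delta .$$

The variables $N_s$ and $X_s$ are bounded by $1$. Chebyshev's inequality for sums of martingale differences gives $\Pr(\mathcal E^c)=O(\delta^{-4}/S)$.

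On $\mathcal E$, Proposition 1 gives $\operatorname{avg}N_s\le2\delta$. Hence $\operatorname{avg}E\le4\delta+\delta+3\delta=8\delta$. Combining (10), (11) and Proposition 2,

$$\frac1S\sum_{s=1}^SX_s\ge\Big(\frac\gamma3-\delta\Big)-11\delta-7\delta-\delta=\frac\gamma6 .$$

The sum is an integer, so it is at least $n_0$, and Proposition 3 applies.

*Step 4: the rate.* Smoothness and Assumption 2 give $\|\nabla F(\omega^{(0)})\|\le\sqrt{2\Delta}$. Every possible output therefore has gradient norm at most $\sqrt{2\Delta}+\eta S\le3\eta S$. It follows that

$$\mathbb E\|\nabla F(\hat\omega)\|\le\frac{27\epsilon}\gamma+3\eta S\Pr(\mathcal E^c)=O\Big(\frac\kappa{\delta^4}\sqrt{\frac{\Delta\ell r}T}\Big).$$

If $S<2/\delta$, then $T\le4\ell r/\delta$, and the final bound holds for the output $\omega^{(0)}$ as well.

Finally, $r\le2\chi/\delta^2+\nu\sqrt{T/\Delta}$ and $\kappa\sqrt\ell\,\delta^{-5}=O(\delta^{-9}\ln^2(1/\delta))=O(\gamma^{-10})$. Thus

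$$\mathbb E\|\nabla F(\hat\omega)\|=O(\gamma^{-10})\Big[\sqrt{\Delta\chi/T}+(\Delta\nu^2/T)^{1/4}\Big].$$

For $p>0$, the binomial identity $\mathbb E|\mathcal S_k|^{-1}=(1-(1-p)^K)/(Kp)$ holds, and always $|\mathcal S_k|\ge1$. Hence $\mathbb E\nu^2\le\|\sigma\|_1^2/(\|L\|_1\bar A)$. Averaging over the allocation with Jensen's inequality and applying (3) gives (6). ∎

## Appendix F: Proof of Theorem 2

Let $\omega^{(0)}=0$ and $F_a(\omega)=\frac12\|\omega-ae_1\|^2$ for $a\in\{-1,0,1\}$, where $e_1$ is the first basis vector. For $a\ne a'$ and every $\omega$,

$$\|\nabla F_a(\omega)\|_1+\|\nabla F_{a'}(\omega)\|_1\ge1. \tag{12}$$

*Case 1.* Choose two disjoint groups of $K-B$ workers. Let the first run the honest protocol for $F_0$ and the second run it for $F_1$, while all other workers stay silent. Either group could be the honest one, and in both cases the attack is peak-limited. By (12), the expected error is at least $1/2$ for one of the two losses.

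*Cases 2 and 3.* Run the protocol for all three losses with the same coins, fading and noise. We construct one common transcript for the $N=dT$ channel uses. Put

$$H_t=\sqrt P\sum_{k\in\mathcal H}|h_k^{(t)}|,\qquad \Omega_t=\sum_{k\in\mathcal B}|h_k^{(t)}|^2,\qquad V_t=\frac{H_t^2}{BP\,\Omega_t},\qquad V=\Big(\frac{1-c}b\Big)^2 .$$

At a use in round $t$, let $s_a$ be the honest sum under $F_a$, given the common past. Then $|s_a|\le H_t$.

The attackers can add any $x\in\mathbb C$ to the received signal by sending $\overline{h_k^{(t)}}\,x/\Omega_t$, at an energy cost of $|x|^2/\Omega_t$. If $|x|\le\tau H_t$, this uses at most a fraction $\tau^2V_t/N$ of their budget $BPN$.

For general protocols, the attackers make the noiseless sum zero. This needs $\tau\le1$ at every use.

For binary protocols, they make the noiseless sum $oH_t/3$ for a sign $o$. Say that $a$ is *charged* if $\operatorname{sign}(s_a)\ne o$, where $\operatorname{sign}(0)=1$. Under $F_a$, the use needs $\tau\le4/3$ if $a$ is charged and $\tau\le2/3$ if it is not. The sign $o$ is chosen by Berlekamp's rule.

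- Follow the majority of the three signs until some hypothesis has $N/3$ charges, and then discard that hypothesis.
- Afterwards, follow the two remaining hypotheses when they agree. When they disagree, charge one that has no more charges than the other.

Each use charges at most one surviving hypothesis, and $N/3$ uses were spent on the discarded one. Before any use of the second phase, the two survivors therefore have fewer than $2N/3$ charges together. So neither of them ever exceeds $N/3$.

Thus at least two hypotheses end with at most $N/3$ charges. For each of them, the average of $\tau^2$ is at most

$$\tfrac13\cdot\tfrac{16}9+\tfrac23\cdot\tfrac49=\tfrac89 .$$

For both kinds of protocol, at least two hypotheses can therefore be turned into the common transcript with at most the following fraction of the budget:

$$\beta^2V+\frac{16}{9T}\sum_{t=1}^T(V_t-V)_+ . \tag{13}$$

In Case 2, $V_t=V$ and $\beta^2V\le1$, so (13) is at most $1$.

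In Case 3, $\beta^2V<1$. As $K\to\infty$ with $c$ fixed, $V_t\to V$ in probability by the law of large numbers. Also $\mathbb EV_t\to V$, because $H_t$ and $\Omega_t$ are independent and $\mathbb E\,\Omega_t^{-1}=1/(B-1)$. Since $V_t\ge0$, these two facts imply $\mathbb E|V_t-V|\to0$. By Markov's inequality, for large $K$ and every $T$, (13) is at most $1$ with probability at least $3/4$.

The attack is causal. We let the attackers fall silent if their budget would be exceeded, so it is always energy-limited. Whenever (13) is at most $1$, two of the three runs have the same output. By (12), the three expected errors sum to at least $3/4$, and one of them is at least $1/4$. ∎

## Appendix G: Proof of Corollary 1

Repeat Appendix E with $\mathcal H=[K]$ and $\alpha=1$. Replace $b\zeta(j)$ by the modulus $\iota(j)$ of the change in $\tilde y(j)$ caused by overwritten signs, and drop the terms of $E(j)$ that contain $\Lambda$ or $\zeta$. We have $0\le\iota\le2$ and $\operatorname{avg}\iota\le2\bar c(1+\delta)$.

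By concavity, $\varphi(1-\iota)\ge\frac23-\iota$ on $[0,2]$. Hence

$$\operatorname{avg}\varphi(1-\iota)\ge\tfrac23(1-3\bar c)-\delta\ge\gamma/3-\delta .$$

This replaces (11), and Steps 3 and 4 are unchanged.

For the converse, apply the rule of Appendix F to the $KdT$ individual signs, overwriting a sign exactly when the true hypothesis is charged. Two hypotheses then produce the same transcript with at most $KdT/3$ overwritten signs each. By (12), one of the three expected errors is at least $1/3$. ∎
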